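\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\text{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the General Pruning Criteria for Fast SBL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast sparse Bayesian learning (F-SBL) maximizes the marginal likelihood over one prior precision at a time, and prunes the associated weight when there is no finite maximizer. M\"oderl, Leitinger, and Fleury gave two criteria for this decision that hold beyond the Gaussian model, one for pruning the weight and one for retaining it. Their proofs rest on an asymptotic expansion of the marginal likelihood with a fourth-order remainder.

This letter proves both criteria without expanding the marginal likelihood. Every admissible prior density, integrated over its precision, equals $|x|^{-3}$. This reduces the retention criterion to the divergence of $\int_0^1\mathrm{d}x/x$. The fourth moment, the fourth derivative, and the assumed interchange of limit and integral in the original proof are not needed.
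\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) is widely used for sparse regression \cite{tipping2001} and basis selection \cite{wipf2004}. Each weight of a linear model receives a prior with its own precision, and the precisions are fitted by maximizing the marginal likelihood. An infinite precision removes the weight from the model. For Gaussian priors and noise, Faul and Tipping \cite{faul2001} determined when the maximization over a single precision has this outcome. Their test is the basis of fast SBL (F-SBL) \cite{tipping2003}.

M\"oderl, Leitinger, and Fleury \cite{moederl2025} extended the analysis to non-Gaussian likelihoods and even scale families of priors. Let $f(x)$ be the likelihood of one weight after the others are integrated out. They show that the weight is pruned if $f(x)+f(-x)<2f(0)$ for all $x>0$, and retained if $f''(0)>0$. Both proofs invoke an expansion of the marginal likelihood at large precision, and the technical work lies in controlling its remainder.

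The closest related results also proceed by expansion. Yoshida and Watanabe \cite[Prop.~5]{yoshida2025} expand the marginal likelihood for Gaussian noise and priors built from homogeneous regularizers, and deduce a pruning threshold when it is quasiconcave. In statistics, the second derivative of the likelihood has long been used to describe the effect of a small random perturbation of a parameter \cite{cox1983,chesher1984}.

\subsection*{Contribution}
To show that a weight is retained, it suffices to know that \emph{some} finite precision does at least as well as pruning. We establish this by integrating over all precisions, so there is no remainder to control.
\begin{itemize}
\item We prove Theorems~1 and~2 of \cite{moederl2025} in full, under weaker assumptions. A single change of variables (Lemma~\ref{lem:scale}) takes the place of the expansion and its remainder analysis.
\item We recover the complementarity of the two criteria in the Gaussian case from the inequality $\cosh z<e^{z^2/2}$, $z\neq0$.
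\end{itemize}
The symmetrization \eqref{eq:sym} and the comparison with the two limits of the marginal likelihood are taken from \cite{moederl2025} and are proved again below. Lemma~\ref{lem:scale} is an instance of the classical scaling rule for Mellin transforms, see, e.g., \cite{epstein1948}; a similar computation gives the improper prior $1/|x|$ in \cite{tipping2001}. The new step is its use in the proof of Theorem~\ref{thm:keep}.

\section{Signal Model and Update Rule}

Let $\bm{y}=\bm{A}\bm{x}+\bm{v}$, with dictionary $\bm{A}=[\bm{a}_1\cdots\bm{a}_M]\in\mathbb{R}^{N\times M}$, weights $\bm{x}\in\mathbb{R}^M$, and noise $\bm{v}$. The weights are a priori independent, with densities $p(x_j;\gamma_j)$ of precision $\gamma_j$. Fix an index $i$ and all precisions except $\gamma_i$. Integrating out the other weights gives the nonnegative function
\begin{equation}\label{eq:f}
f(x_i)=\int p(\bm{y}|\bm{x})\prod_{j\neq i}\big(p(x_j;\gamma_j)\dd x_j\big).
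\end{equation}
From here on, $x$ and $\gamma$ stand for $x_i$ and $\gamma_i$. As a function of $\gamma\in(0,\infty)$, the marginal likelihood is
\begin{equation}\label{eq:ell}
\ell(\gamma)=\int_{-\infty}^{\infty}f(x)\,p(x;\gamma)\dd x ,
\end{equation}
and F-SBL sets
\begin{equation}\label{eq:update}
\hat\gamma=
\begin{cases}
\text{a maximizer of $\ell$ on $(0,\infty)$}, & \text{if there is one},\\
\infty, & \text{if there is none}.
\end{cases}
\end{equation}
The weight is retained in the first case and pruned in the second.

\section{Analysis of the Marginal Likelihood by Integration Over the Precision}

We make two assumptions throughout this section.
\begin{enumerate}
\item[B1:] $p(x;\gamma)=\gamma^{1/2}p(\gamma^{1/2}x;1)$, where $p(\cdot\,;1)$ is an even probability density with unit variance.
\item[B2:] $f$ is continuous and $f(x)\to0$ as $|x|\to\infty$.
\end{enumerate}
Assumption B1 is Assumption A1 of \cite{moederl2025}. Assumption B2 is their A3, with four continuous derivatives relaxed to continuity. Their A2 (finite fourth moment) and A4 (interchange of limit and integral for the remainder) are dropped.

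From integration theory we use dominated convergence and Tonelli's theorem, by which the order of integration of a nonnegative measurable function on $\mathbb{R}^2$ can always be exchanged. The first lemma restates the update rule.

\begin{lemma}\label{lem:rule}
The estimate $\hat\gamma$ is infinite if and only if $\ell(\gamma)<f(0)$ for all $\gamma\in(0,\infty)$.
\end{lemma}
\begin{proof}
By B1, $\ell(\gamma)=\int f(\gamma^{-1/2}u)\,p(u;1)\dd u$, and by B2, $f$ is bounded. Dominated convergence thus shows that $\ell$ extends continuously to the compact interval $[0,\infty]$, with $\ell(0)=0\leq f(0)=\ell(\infty)$. If $\ell<f(0)$ on $(0,\infty)$, its supremum $f(0)$ is not attained there. Otherwise, the value at some interior point is at least as large as both endpoint values, so the maximum over $[0,\infty]$ is attained in $(0,\infty)$.
\end{proof}

The second lemma says that integration over the precision erases the shape of the prior.

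\begin{lemma}\label{lem:scale}
For every $x>0$,
\begin{equation}\label{eq:scale}
\int_0^\infty p(x;\gamma)\dd\gamma=\frac{1}{x^3}.
\end{equation}
\end{lemma}
\begin{proof}
Substitute $\gamma=u^2/x^2$. By B1, the integral becomes
\[
\int_0^\infty \frac{u}{x}\,p(u;1)\,\frac{2u}{x^2}\dd u
=\frac{2}{x^3}\int_0^\infty u^2p(u;1)\dd u=\frac1{x^3}.\qedhere
\]
\end{proof}

To state the criteria, let
\begin{equation}\label{eq:R}
\bar R_1(x)=f(x)+f(-x)-2f(0).
\end{equation}
In \cite{moederl2025} this function is written as $R_1(x)+R_1(-x)$ with $R_1(x)=f(x)-f(0)-f'(0)x$; the linear terms cancel. Because the prior is even and has total mass one,
\begin{equation}\label{eq:sym}
\ell(\gamma)-f(0)=\int_0^\infty\bar R_1(x)\,p(x;\gamma)\dd x .
\end{equation}

\begin{theorem}\label{thm:prune}
If $\bar R_1(x)<0$ for all $x>0$, then $\hat\gamma=\infty$.
\end{theorem}
\begin{proof}
The prior gives positive mass to $(0,\infty)$, so \eqref{eq:sym} is negative for every $\gamma$. Apply Lemma~\ref{lem:rule}.
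\end{proof}

\begin{theorem}\label{thm:keep}
If $f''(0)$ exists and is positive, then $\hat\gamma<\infty$.
\end{theorem}
\begin{proof}
The second difference quotient $\bar R_1(x)/x^2$ tends to $f''(0)$ as $x\downarrow0$. Hence there are $c,\delta>0$ with $\bar R_1(x)\geq cx^2$ on $(0,\delta]$. Moreover, $\bar R_1\geq-2f(0)$ everywhere, since $f\geq0$.

Suppose that $\hat\gamma=\infty$. By Lemma~\ref{lem:rule}, \eqref{eq:sym} is negative for every $\gamma>0$, and therefore
\begin{equation}\label{eq:gainloss}
c\int_0^\delta x^2p(x;\gamma)\dd x\leq2f(0)\int_\delta^\infty p(x;\gamma)\dd x .
\end{equation}
Integrate both sides over $\gamma\in(0,\infty)$. Tonelli's theorem and Lemma~\ref{lem:scale} give
\begin{equation}\label{eq:absurd}
c\int_0^\delta\frac{\mathrm{d}x}{x}\leq2f(0)\int_\delta^\infty\frac{\mathrm{d}x}{x^3}=\frac{f(0)}{\delta^2}.
\end{equation}
The left-hand side is infinite, a contradiction.
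\end{proof}

This completes the proof of both criteria. They are mutually exclusive because their conclusions are. The following remarks are not needed for the proof.

\subsubsection*{Remark 1}
The argument also carries Theorem~\ref{thm:keep} over to the variants mentioned in Remark~1 and in the proof of Theorem~2 of \cite{moederl2025}.

\emph{Point mass at zero.} Let the prior have mass $P<1$ at the origin in addition to a density. This mass contributes neither to the variance nor to \eqref{eq:sym}. The only change is that $\ell(0)=Pf(0)\leq f(0)$ in Lemma~\ref{lem:rule}, so both theorems remain valid.

\emph{Vanishing second derivative.} Let $f^{(2n)}(0)=0$ for $1\leq n<K$ and $f^{(2K)}(0)>0$, and let $p(\cdot\,;1)$ have a finite moment $m$ of order $2K$. Then $\bar R_1(x)\geq cx^{2K}$ near zero, so $\hat\gamma=\infty$ implies \eqref{eq:gainloss} with $x^{2K}$ in place of $x^2$. The substitution in Lemma~\ref{lem:scale} gives $\int_0^\infty\gamma^{K-1}p(x;\gamma)\dd\gamma=mx^{-2K-1}$. Integration against $\gamma^{K-1}\mathrm{d}\gamma$ thus makes the left-hand side infinite and the right-hand side finite, as before.

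\emph{Zero-mean priors that are not even.} Lemma~\ref{lem:rule} is unchanged, and $\ell(\gamma)-f(0)=\int R_1(x)p(x;\gamma)\dd x$. If $f''(0)>0$, there are $c,\delta,b>0$ with $R_1(x)\geq cx^2$ for $|x|\leq\delta$ and $R_1(x)\geq-b|x|$ for $|x|>\delta$. These bounds are even, so their integrals involve only the even part of the prior, to which Lemma~\ref{lem:scale} applies. Hence $\hat\gamma=\infty$ would give $c\int_0^\delta x^{-1}\dd x\leq b\int_\delta^\infty x^{-2}\dd x$, which is false.

\subsubsection*{Remark 2}
The expansion that we avoid is stated in \cite[Lemma~1]{moederl2025} as $\ell(\gamma)=f(0)+f''(0)/(2\gamma)+o(\gamma^{-2})$. Its remainder should read $O(\gamma^{-2})$. Indeed, $f(x)=e^{-x^2/2}$ and a Gaussian prior give
\[
\ell(\gamma)=(1+\gamma^{-1})^{-1/2}=1-\tfrac12\gamma^{-1}+\tfrac38\gamma^{-2}+O(\gamma^{-3}).
\]
This slip does not affect the two theorems of \cite{moederl2025}.

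\section{Gaussian Example and Geometric Interpretation}

\subsection{Gaussian Example}

Let the noise be white and Gaussian with precision $\lambda$, let the weights $x_j$, $j\neq i$, have zero-mean Gaussian priors, and let $\bm{a}_i\neq\bm{0}$. Given $x_i=x$, the observation is Gaussian with mean $\bm{a}_ix$ and covariance $\bm{C}=\lambda^{-1}\bm{I}+\sum_{j\neq i}\gamma_j^{-1}\bm{a}_j\bm{a}_j^\T$. Thus \eqref{eq:f} becomes
\begin{equation}
f(x)=f(0)\exp\Big(\frac{\mu x}{\sigma^2}-\frac{x^2}{2\sigma^2}\Big),\qquad f(0)>0,
\end{equation}
where $\sigma^{-2}=\bm{a}_i^\T\bm{C}^{-1}\bm{a}_i$ and $\mu=\sigma^2\bm{a}_i^\T\bm{C}^{-1}\bm{y}$.

If $|\mu|>\sigma$, then $f''(0)=f(0)(\mu^2-\sigma^2)/\sigma^4>0$, and Theorem~\ref{thm:keep} applies.

If $|\mu|\leq\sigma$, we use the standard bound $\cosh z<e^{z^2/2}$ for $z\neq0$. It follows by comparing power series, since $(2n)!\geq2^nn!$ with strict inequality for $n\geq2$. For all $x>0$,
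\begin{align}
\frac{f(x)+f(-x)}{2f(0)}
&=e^{-x^2/(2\sigma^2)}\cosh\frac{\mu x}{\sigma^2}\nonumber\\
&\leq e^{-x^2/(2\sigma^2)}\cosh\frac{x}{\sigma}<1,
\end{align}
and Theorem~\ref{thm:prune} applies. The first line also appears in \cite[App.~B]{moederl2025}, where it is analyzed by two rounds of differentiation.

The two cases are exhaustive and the two criteria are exclusive. Hence the criteria are complementary, and
\begin{equation}\label{eq:threshold}
\hat\gamma<\infty\iff f''(0)>0\iff|\mu|>\sigma .
\end{equation}
Written as $(\bm{a}_i^\T\bm{C}^{-1}\bm{y})^2>\bm{a}_i^\T\bm{C}^{-1}\bm{a}_i$, this is the test of \cite{faul2001}. The prior of $x_i$ itself only has to satisfy B1. In particular, \eqref{eq:threshold} includes the threshold found for a single weight with a Laplace prior in \cite{yoshida2018}.

\subsection{Geometric Interpretation}

The proof of Theorem~\ref{thm:keep} measures the signed area between the graph of $\ell$ and its horizontal asymptote at height $f(0)$. Assume that the positive or the negative part of $\bar R_1(x)/x^3$ is integrable on $(0,\infty)$. Applying Tonelli's theorem and Lemma~\ref{lem:scale} to the two parts of \eqref{eq:sym} yields
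\begin{equation}\label{eq:area}
\int_0^\infty\big(\ell(\gamma)-f(0)\big)\dd\gamma=\int_0^\infty\frac{\bar R_1(x)}{x^3}\dd x .
\end{equation}
The signed area is therefore the same for all priors satisfying B1. Whenever it is nonnegative, the graph cannot stay strictly below the asymptote, and the weight is retained. If $f''(0)>0$, the area above the asymptote is infinite, while the area below it is at most $f(0)/\delta^2$.

\section{Conclusion}

The criteria of \cite{moederl2025} follow from comparing $\ell(\gamma)$ with $f(0)$. For pruning, the comparison is made at each precision. For retention, it is made after integrating over the precision, where the prior drops out by \eqref{eq:scale}. Since only B1 and B2 are needed besides the criteria themselves, the theorems also cover cases excluded by the original assumptions. Examples are Student-$t$ priors with $2<\nu\leq4$ degrees of freedom and likelihoods with kinks away from the origin.

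\end{document}
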